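# Fitting a Corner on All Sets of $k$ Points in "General Position" Requires $(k-3)/4$ Bounded Parameters

Claude

*Autonomous unpublished manuscript*

An analytic classifier with bounded parameters is asked to reproduce the labels of one fixed concept on all samples of length $k$ in general position. To within one, the number of parameters needed is always $0$, $\lfloor k/4\rfloor$, or $\lfloor k/2\rfloor$, and the three cases are characterized. The middle case contains every concept computed by a threshold or ReLU network, other than parities of half-spaces. For such a concept, the smallest sigmoidal network with bounded weights has $k/4+O(\sqrt k)$ weights, whereas a constant number of unbounded weights suffices.

## 1 Introduction

Sontag (1997) proved that an analytic definable classifier needs $(k-1)/2$ parameters to shatter all sets of $k$ points in general position, and he gave a polynomial example attaining the bound. To cover networks with hard thresholds, he showed that all thresholds can be replaced by sigmoids, without losing any labeling of any finite sample, at the price of a single new parameter. That parameter is a gain, and it must be sent to infinity. The polynomial example needs nothing of the kind: on bounded inputs, its parameters are bounded. This suggests a question. *How many parameters does it cost to replace the thresholds if all parameters must remain bounded?*

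The question already arises for one fixed concept, such as the "corner" formed by intersecting two half-planes. The classifier may be designed with both the concept and $k$ in mind, and the bound on its parameters may be arbitrarily large, so one might expect a few parameters to suffice. We show that $k/4$ are necessary and sufficient, to within one. Thus a single corner costs half as much as all $2^k$ labelings together. We also show that $0$, $1/4$, and $1/2$ are the only possible rates, in any input dimension.

Later work on Sontag's bound has concentrated on arbitrary labels and on the distance between the points. ReLU networks with about $\sqrt k$ weights shatter well-separated sets (Vardi, Yehudai, and Shamir 2022; see also Yang and Yang 2026), while a linear number is needed at exponentially small separation (Siegel 2023). Those lower bounds choose the labels adversarially, so they do not apply to a fixed concept. For an intersection of two half-spaces on the Boolean cube, there are lower bounds on the *degree* of a separating polynomial (Minsky and Papert 1969; Sherstov 2013), but on a fixed finite domain no adjustable parameters are needed. Limits on approximation by shallow analytic networks with bounded coefficients are studied by Attali (2026). Closest to our problem is the theory of "fans" in real geometry, which decides whether a set can be described by a single inequality (see Andradas, Bröcker, and Ruiz 1996). We convert that qualitative criterion into a count of parameters by means of a Helly-type theorem of Matoušek (2004), and we give a construction showing that the count is sharp.

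**1.1 Bounded Responses, Fitting.** Inputs $u=(\xi_1,\ldots,\xi_m)$ range over the cube $U=[-1,1]^m$. A function on a compact set is called *analytic* if it extends to a real-analytic function on a neighborhood of that set. The analytic functions on $U$ form an integral domain $\mathcal A$, and each nonzero element has a nowhere dense zero set. A *bounded response with $n$ parameters* is an analytic function

$$\beta: X\times U\to\mathbb R,$$

where $X\subseteq\mathbb R^n$ is a compact box. For $n=0$ this is just an element of $\mathcal A$. Any feedforward network with analytic activations is a bounded response once its weights are confined to an interval $[-B,B]$.

A *concept* is a map $c:U\to\{-1,1\}$ that is locally constant on a dense open set. Put $\operatorname{sign}y=1$ for $y>0$ and $\operatorname{sign}y=-1$ for $y\le0$. A function $f$ *fits* the sample $(u_1,\ldots,u_k)\in U^k$ if

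$$\operatorname{sign}f(u_i)=c(u_i),\qquad i=1,\ldots,k.$$

Let $F_k=F_k(\beta,c)$ be the set of samples fitted by $\beta(x,\cdot)$ for some $x\in X$. Following Sontag, we express "general position" by density, and we study

$$\nu_c(k):=\min\{n\mid F_k(\beta,c)\text{ is dense in }U^k\text{ for some bounded response }\beta\text{ with }n\text{ parameters}\}.$$

Section 2 states the classification, and section 3 proves it. Section 4 shows that standard sigmoidal networks attain the rate $1/4$, with all weights counted. The Appendix contains a compactness lemma for analytic families and the published results that we use.

## 2 Precise Statements and Remarks

Call $c$ *principal* if $c=\operatorname{sign}f$ on a dense open set, for some nonzero $f\in\mathcal A$. Call it *piecewise analytic* if

$$c=\Phi(\operatorname{sign}f_1,\ldots,\operatorname{sign}f_p) \tag{2.1}$$

on a dense open set, for some nonzero $f_1,\ldots,f_p\in\mathcal A$ and some Boolean function $\Phi$. Fixing the parameters of a piecewise-analytic response, in Sontag's sense, yields such a concept.

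The basic example is the corner, with $m=2$ and $c=1$ exactly when $\xi_1>0$ and $\xi_2>0$. It is not principal. Indeed, near the origin any nonzero $f\in\mathcal A$ has the form

$$f=\xi_2^{\,j}\left(\xi_1^{\,i}h(\xi_1)+\xi_2\,r(\xi_1,\xi_2)\right),\qquad h(0)\ne0.$$

If $a>0$ is small, and $b>0$ is small depending on $a$, then $f$ has the strict sign of $h(0)\xi_1^i\xi_2^j$ at the four points $(\pm a,\pm b)$. The product of these four signs is $1$, while the product of the four labels is $-1$. Both facts persist under small perturbations of the points.

Neither boundedness nor analyticity can be dropped if the corner is to have a growing cost. With $\sigma(t)=1/(1+e^{-t})$ and one unbounded parameter $\rho$, the response $\sigma(\rho\xi_1)+\sigma(\rho\xi_2)-3/2$ fits every sample that avoids the axes. With smoothness in place of analyticity, no parameter is needed, since every open set is the positivity set of a $C^\infty$ function.

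**Theorem 1.** *Let $c$ be any concept and let $k\ge1$.*

*(a) If $c$ is principal, then $\nu_c(k)=0$.*

*(b) If $c$ is piecewise analytic but not principal, then $\lfloor k/4\rfloor\le\nu_c(k)\le\lfloor k/4\rfloor+1$.*

*(c) If $c$ is not piecewise analytic, then $\lfloor k/2\rfloor\le\nu_c(k)\le\lfloor k/2\rfloor+1$.*

In particular, every bounded response with $n$ parameters fails to fit the corner on some nonempty open set of samples of length $4n+4$. This length does not depend on the size of the box $X$ or on the form of $\beta$. We do not determine which of the two adjacent values occurs in (b) and (c).

*Remark 2.1.* A threshold or ReLU network with fixed weights computes a concept that is constant on the open cells of a finite hyperplane arrangement. Such a concept falls under (b) unless it is a *parity of half-spaces*, that is, the sign of a product of affine functions on a dense open set. To see this, suppose that $c=\operatorname{sign}f$ on a dense open set. Let $\{\ell_j=0\}$ be the distinct hyperplanes meeting the interior of $U$, and let $\ell_j^{d_j}$ be the highest power of $\ell_j$ dividing $f$ there. Each hyperplane meets the interior in a connected set, so $f/\ell_j^{d_j}$ is nonzero somewhere on every facet lying in that hyperplane. Hence $c\cdot\operatorname{sign}\prod_j\ell_j^{d_j}$ takes the same value on adjacent cells, and therefore on all cells.

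*Remark 2.2.* An example for (c) is the region $\xi_2>|\xi_1|^{\sqrt2}$. No nonzero element of $\mathcal A$ vanishes on its boundary curve, because the exponents $i+j\sqrt2$ are distinct.

## 3 Proof of Main Result

Part (a) is immediate. For the lower bounds, we show that a response which fits long samples yields a finite list of functions which fits short ones.

Call a list $f_1,\ldots,f_T\in\mathcal A$ *$s$-complete* for $c$ if there is a dense open set $G\subseteq U$, on which no $f_t$ vanishes, such that every sample in $G^s$ is fitted by some $f_t$.

**Lemma 3.1.** *If $\beta$ is a bounded response with $n$ parameters and $F_{s(n+1)}(\beta,c)$ is dense, then $c$ has an $s$-complete list.*

*Proof.* Put $k=s(n+1)$, and let $G_0$ be a dense open set on which $c$ is locally constant. For each $\varepsilon\in\{-1,1\}^k$, the set of samples on which some $\beta(x,\cdot)$ has the sign vector $\varepsilon$ has nowhere dense boundary, by lemma A.2. Remove these $2^k$ boundaries from $G_0^k$ to obtain a dense open set $\Omega$. Membership in $F_k$ is locally constant on $\Omega$. Since $F_k$ is dense, $\Omega\subseteq F_k$.

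Choose a dense sequence $v_1,v_2,\ldots$ in $U$ such that $(v_{i_1},\ldots,v_{i_k})\in\Omega$ whenever the indices are distinct. Such a sequence exists by Baire's theorem, since the requirements are countably many dense open conditions on a point of $U^{\mathbb N}$. For each set $S$ of at most $s$ terms of the sequence, let

$$X_S:=\{x\in X\mid\beta(x,\cdot)\text{ fits }S\}.$$

Any $n+1$ of these sets have a common point, because together they involve at most $k$ terms. By lemma A.2, any $N$ of them cut $X$ into $O((sN)^n)=o(N^{n+1})$ nonempty Boolean atoms. Lemma A.3 therefore gives an integer $T$ with the following property. For every $N$ there are $x_1^N,\ldots,x_T^N\in X$ such that each set of at most $s$ points among $v_1,\ldots,v_N$ is fitted by some $\beta(x_t^N,\cdot)$. (If $n=0$, take $T=1$.)

Applying lemma A.1 a total of $T$ times, we find nonzero $f_1,\ldots,f_T\in\mathcal A$ and a subsequence of the indices $N$ along which

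$$\operatorname{sign}\beta(x_t^N,u)\to\operatorname{sign}f_t(u)\qquad\text{whenever }f_t(u)\ne0.$$

Let $G$ be $G_0$ with the zero sets of the $f_t$ removed. Given $s$ terms of the sequence that lie in $G$, one index $t$ serves for infinitely many $N$ in the subsequence, so $f_t$ fits those terms. The sequence is dense, and $c$ and all the functions $\operatorname{sign}f_t$ are locally constant on $G$. Hence every sample in $G^s$ is fitted by some $f_t$. ∎

**Lemma 3.2.** *A concept with a $2$-complete list is piecewise analytic. A concept with a $4$-complete list is principal.*

*Proof.* Let $f_1,\ldots,f_T$ be $2$-complete on $G$. Two points of $G$ with different labels receive different signs from some $f_t$. Thus $c=\Phi(\operatorname{sign}f_1,\ldots,\operatorname{sign}f_T)$ on $G$, for some $\Phi$.

Now let the list be $4$-complete, so that it is also $2$-complete. Let $K$ be the field of fractions of $\mathcal A$, and let $Y$ be the set of orderings of $K$ in which all the elements $1-\xi_j^2$ are positive. We identify an ordering $\omega$ with its sign homomorphism $K^*\to\{-1,1\}$, and define

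$$\tilde c(\omega):=\Phi(\omega(f_1),\ldots,\omega(f_T)),\qquad\omega\in Y.$$

Suppose that $\omega_1,\ldots,\omega_4\in Y$ satisfy $\omega_1\omega_2\omega_3\omega_4=1$. By lemma A.4 and the density of $G$, there are $u_1,\ldots,u_4\in G$ with $\operatorname{sign}f_t(u_i)=\omega_i(f_t)$ for all $i$ and $t$. Some $f_t$ fits these four points, so

$$\prod_{i=1}^4\tilde c(\omega_i)=\prod_{i=1}^4c(u_i)=\prod_{i=1}^4\omega_i(f_t)=1.$$

By lemma A.5, there is $g\in K^*$ with $\tilde c(\omega)=\omega(g)$ for all $\omega\in Y$. After multiplication by the square of a denominator, $g\in\mathcal A$. Take any $u\in G$ with $g(u)\ne0$. Lemma A.4 gives $\omega\in Y$ that assigns to $f_1,\ldots,f_T,g$ the signs they have at $u$. Then $c(u)=\tilde c(\omega)=\omega(g)=\operatorname{sign}g(u)$. ∎

The lower bounds follow. If $F_k$ is dense, so is $F_{k'}$ for every $k'\le k$. The two lemmas thus force $k\le4n+3$ when $c$ is not principal, and $k\le2n+1$ when $c$ is not piecewise analytic. These inequalities say that $n\ge\lfloor k/4\rfloor$ and $n\ge\lfloor k/2\rfloor$, respectively.

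We turn to the upper bounds, taking $s=4$ in case (b) and $s=2$ in case (c). The plan is to sort the sample, to fit each run of $s-1$ points by a monomial, and to spend one parameter at every $s$th point on passing from one monomial to the next.

In case (b), start with the functions in equation 2.1, scaled so that $|f_j|\le1$ on $U$. In case (c), start with the empty list. Append the positive functions $(2+\xi_1)/3,\ldots,(2+\xi_m)/3$, and call the result $f_1,\ldots,f_p$. The map $u\mapsto(|f_1(u)|,\ldots,|f_p(u)|)$ is now injective. Let $G$ be a dense open set on which no $f_j$ vanishes and on which, in case (b), equation 2.1 holds. Write $f^e=\prod_jf_j^{e_j}$. The functions $\pm\operatorname{sign}f^e$ on $G$, for $e\in\{0,1\}^p$, will be called *parities*. They form a group under multiplication.

*On any $s-1$ points of $G$, the concept agrees with a parity.* For $s=2$ a constant will do. For $s=4$, identify sign vectors with points of $\mathbb F_2^p$, so that parities become affine functions. Points with the same sign vector have the same label, and any three distinct points of $\mathbb F_2^p$ are affinely independent. This proves the assertion.

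The next lemma provides one order on the sample that suits all parities at once.

**Lemma 3.3.** *Let $W=\{0,4p,8p,\ldots,4p(k^2-1)\}^p$. For any $k$ distinct points of $G$, there are $w\in W$ and a numbering $u_1,\ldots,u_k$ of the points such that*

$$0<|f^{w+e}(u_1)|<\cdots<|f^{w+e}(u_k)|\le1\qquad\text{for all }e\in\{0,1\}^p. \tag{3.1}$$

*Proof.* The vectors $L(u)=(\log|f_j(u)|)_{j\le p}$ of the given points are distinct. Let $d$ be the difference of two of them, and let $d_j$ be a coordinate of largest absolute value. Changing $w_j$ by $4p$ changes $\langle w,d\rangle$ by $4p|d_j|>2\|d\|_1$. So, with the other coordinates fixed, at most one of the $k^2$ values of $w_j$ gives $|\langle w,d\rangle|\le\|d\|_1$. There are fewer than $k^2$ pairs of points, so some $w\in W$ satisfies $|\langle w,d\rangle|>\|d\|_1$ for every pair. Then $\langle w+e,d\rangle$ is nonzero and has the sign of $\langle w,d\rangle$, for every $e$. Number the points by increasing $\langle w,L(u)\rangle$. ∎

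Fix a sample of distinct points of $G$, with $w$ and the numbering given by the lemma. For each parity $\chi$, fix a representation $\chi=\pm\operatorname{sign}f^e$ and put $g_\chi:=\pm f^{w+e}$. The entries of $w$ are even, so $\operatorname{sign}g_\chi=\chi$ on $G$.

Let $q=\lfloor k/s\rfloor$. For $r=0,\ldots,q$, choose a parity $\chi_r$ that agrees with $c$ at all sample points $u_i$ with $sr<i<s(r+1)$. For $r=1,\ldots,q$, put $\psi_r=\chi_{r-1}\chi_r$ and choose $b_r\in\{0,1\}$ so that

$$(-1)^{b_r}\chi_{r-1}(u_{sr})=c(u_{sr}).$$

Consider

$$P(x,\eta,u):=g_{\chi_0}(u)\prod_{r=1}^q\bigl(g_{\psi_r}(u)+x_r+\eta\bigr)\Bigl[\bigl(g_{\psi_r}(u)^2-x_r^2\bigr)^2-\eta\Bigr]^{b_r}. \tag{3.2}$$

(The square brackets adapt the double roots in Sontag's example.) Set $x_r=|g_{\psi_r}(u_{sr})|\in[0,1]$. By equation 3.1, the following hold for all small $\eta>0$:

- The factor $g_{\psi_r}(u_i)+x_r+\eta$ is positive for $i\le sr$, and it has the strict sign $\psi_r(u_i)$ for $i>sr$.
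- The $r$th square bracket is negative for $i=sr$ and positive for every other $i$.

If $sr<i<s(r+1)$, the sign of $P$ at $u_i$ is therefore $(\chi_0\psi_1\cdots\psi_r)(u_i)=\chi_r(u_i)$. If $i=sr$, it is $(-1)^{b_r}\chi_{r-1}(u_i)$. Hence

$$c(u_i)P(x,\eta,u_i)>0\qquad\text{for all }i\text{ and all small }\eta>0. \tag{3.3}$$

It remains to encode both $\eta$ and the discrete choices in one parameter. As $w$, the $\chi_r$, and the $b_r$ vary, equation 3.2 produces finitely many functions $P_1,\ldots,P_J$. Let $M$ be an even integer exceeding their degrees in $\eta$, and define

$$\beta((x,y),u):=\sum_{j=1}^JP_j(x,y-j,u)\prod_{l\ne j}(y-l)^M,\qquad(x,y)\in[0,1]^q\times[0,J+1].$$

This is a bounded response with $q+1$ parameters. Given a sample, take $j$ and $x$ such that $P_j$ satisfies equation 3.3, and put $y=j+\eta$. Each $P_j(x,\eta,u_i)$ is a nonzero polynomial in $\eta$ of degree less than $M$, and its multiplier tends to a positive constant as $\eta\to0$. All other summands are $O(\eta^M)$. So the $j$th summand determines the signs for small $\eta>0$.

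Thus $\beta$ fits every sample of $k$ distinct points of $G$. These samples form a dense open set, and theorem 1 is proved.

*Remark 3.1.* For the corner, the theory of orderings is unnecessary. The four points $(\pm a,\pm b)$ of section 2 can be chosen to defeat all members of a finite list at once, so lemma 3.1 gives the lower bound directly.

*Remark 3.2.* For polynomial responses, unbounded parameters do not help. Theorem 1 remains true when $\mathcal A$ is replaced by the polynomial ring and bounded responses are replaced by polynomials on $\mathbb R^n\times\mathbb R^m$. Lemma A.2 still applies. Lemma A.1 follows by normalizing coefficient vectors, and lemma A.4 is the classical Artin–Lang theorem. The construction above is polynomial in the $f_j$ and the parameters. In particular, a polynomial response of any degree needs $\lfloor k/4\rfloor$ parameters to fit the corner.

## 4 Sigmoidal Networks

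The response just constructed has many fixed coefficients, and it uses each parameter more than once. We now show that the rate $1/4$ survives when every connection is counted.

A *sigmoidal architecture* is a directed acyclic graph with $m$ input nodes. Each hidden node applies $\sigma(t)=1/(1+e^{-t})$ to an affine function of its predecessors, and the output node computes an affine function of its predecessors. All coefficients, including biases, are adjustable and count as weights. The depth is not restricted.

**Corollary 4.1.** *Suppose that $c$ has the form 2.1 with polynomials $f_j$, and that $c$ is not principal. An architecture that fits a dense set of samples of length $k$, using weights from a bounded set, has at least $\lfloor k/4\rfloor$ weights. There is an architecture with $k/4+O(\sqrt k)$ weights that fits a dense open set of such samples using weights in $[-1,1]$. The implied constant depends only on $c$.*

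The lower bound is a case of theorem 1. For the upper bound we use *programs*. A program is a fixed sequence of steps, starting from $\xi_1,\ldots,\xi_m$. Each step either multiplies two earlier quantities or forms an affine combination, with adjustable real coefficients, of some earlier quantities, called its *terms*. Simulating such steps by difference quotients of $\sigma$ is a standard device (see Koiran and Sontag 1997). We need a version that controls both the number and the size of the weights.

**Lemma 4.1.** *For a program with $S$ steps and $L$ terms in all, there is an architecture with $L+O(S)$ weights that has the following property. For any coefficients of the program and any $\delta>0$, there are weights in $[-1,1]$ for which a positive multiple of the network's output is within $\delta$ of the program's output throughout $U$.*

*Proof.* We approximate each quantity uniformly on $U$ by an expression $ay+a'$, where $y$ is the value of a single node. The numbers $a,a'$ are not weights and may be large.

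For an affine step with $h$ terms, substituting the earlier approximations gives an affine combination $v$ of $h$ nodes. Add the node $y=\sigma(\tau v)$. It has $h+1$ weights, which lie in $[-1,1]$ when $\tau>0$ is small, and $(4y-2)/\tau\to v$ uniformly as $\tau\to0$.

For a product, use $4vv'=(v+v')^2-(v-v')^2$ and the uniform limit

$$\frac{\sigma(\tfrac12+\tau v)+\sigma(\tfrac12-\tau v)-2\sigma(\tfrac12)}{\tau^2\sigma''(\tfrac12)}\to v^2,$$

noting that $\sigma''(\tfrac12)\ne0$. The product is thus approximated by an affine combination of four new nodes, whose weights lie in $[-1,1]$ for small $\tau$. One more node represents that combination as before. This uses $O(1)$ weights.

Every step is uniformly continuous on bounded sets. We may therefore fix tolerances backward from the last step, and then choose the numbers $\tau$ forward from the first. The output node computes a small positive multiple of the last approximation. ∎

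To prove corollary 4.1, it now suffices to give one program with $O(\sqrt k)$ steps and $q+O(\sqrt k)$ terms, where $q=\lfloor k/4\rfloor$, that can reproduce the strict signs of equation 3.2 on any sample of distinct points of $G$.

First compute the $f_j$ and, by repeated squaring, their powers $f_j^{2^l}$ for $2^l\le4pk^2$. An affine step can select either $1$ or $f_j^{2^l}$. Thus $O(1+\log k)$ steps and terms produce all the functions $g_\chi$, for any desired $w\in W$.

Next, group the indices $r=1,\ldots,q$. The pair $(\psi_r,b_r)$ takes at most $C=2^{p+2}$ values. Define

$$q_0=q,\qquad d_i=\lceil q_i/C\rceil,\qquad q_{i+1}=q_i-d_i,$$

stopping when $q_i=0$. By repeated use of the pigeonhole principle, the indices can be partitioned into sets $R_i$ of sizes $d_i$, on each of which $(\psi_r,b_r)$ is constant. These sizes do not depend on the sample. Since $d_i\le q(1-1/C)^i$,

$$\sum_id_i=q,\qquad\sum_i\sqrt{d_i}=O(\sqrt k). \tag{4.1}$$

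Consider one set $R_i$, of size $d$, with common value $(\psi,b)$. Select $z=g_\psi(u)$ by an affine step with $O(1)$ terms. Put $Q(z)=\prod_{r\in R_i}(z+x_r+\eta)$, and form

$$Q(z)\left[\bigl(Q(z)Q(-z)\bigr)^2-\eta\right]^b. \tag{4.2}$$

At the points $u_{4r}$ with $r\in R_i$, we have $|z|=x_r$. There $Q(z)Q(-z)=O(\eta)$, so the bracket is negative for small $\eta>0$. At every other sample point, equation 3.1 shows that the bracket tends to a positive limit. Hence expression 4.2 has the same strict signs on the sample as the product of the factors in equation 3.2 indexed by $R_i$.

To evaluate it, write $Q(\pm z)=Q_0(z^2)\pm zQ_1(z^2)$, where $Q_0$ and $Q_1$ have $d+1$ coefficients in all. We use the method of Paterson and Stockmeyer (1973). With $t=\lceil\sqrt{d+1}\,\rceil$, compute $z^2,z^4,\ldots,z^{2t}$. Evaluate each block of at most $t$ consecutive coefficients by one affine step, and combine the blocks by Horner's rule in $z^{2t}$. This takes $O(\sqrt d)$ steps and $d+O(\sqrt d)$ terms. A constant number of further steps and terms gives expression 4.2, with one affine step selecting the exponent $b$.

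Finally, multiply these expressions together and by $g_{\chi_0}$. By equation 4.1, the program has the required size. Its output has the correct strict sign at each sample point, so lemma 4.1, with $\delta$ small, completes the proof.

## Appendix

We first prove the compactness property of bounded responses. It is the step that fails for a gain tending to infinity. The argument is a version of the Bautin ideal method for analytic families (see Roytwarf and Yomdin 1997).

**Lemma A.1.** *Let $\beta$ be a bounded response. For every sequence in $X$, there are a subsequence $(x^N)$ and a nonzero $f\in\mathcal A$ such that $\operatorname{sign}\beta(x^N,u)\to\operatorname{sign}f(u)$ at every $u\in U$ with $f(u)\ne0$.*

*Proof.* We may assume that $x^N\to x^*$. If $\beta(x^N,\cdot)\equiv0$ for infinitely many $N$, take $f=-1$. Otherwise we may assume that this never happens.

Let $\mathcal O$ be the Noetherian local ring of analytic germs at $x^*$, with maximal ideal $\mathfrak m$. The ideal $I$ generated by the germs $\beta(\cdot,u)$, $u\in U$, is generated by finitely many of them, say those with $u=a_1,\ldots,a_r$.

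Fix $u^*\in U$ and expand $\beta(x,u)=\sum_\alpha b_\alpha(x)(u-u^*)^\alpha$. For each $d$, the class of $\beta(\cdot,u)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^d)$ depends analytically on $u$ and vanishes on $U$. Its derivatives at $u^*$ therefore vanish, so every $b_\alpha$ lies in $I+\mathfrak m^d$. Let $\mathcal O'$ be the local ring of germs at $(x^*,u^*)$, with maximal ideal $\mathfrak m'$. We have shown that $\beta\in I\mathcal O'+(\mathfrak m')^d$ for all $d$. By Krull's intersection theorem, $\beta\in I\mathcal O'$. That is,

$$\beta(x,u)=\sum_{j=1}^r\beta(x,a_j)\,h_j(x,u) \tag{A.1}$$

near $(x^*,u^*)$, with $h_j$ analytic.

Cover $U$ by finitely many open subsets of $\mathbb R^m$ on which such identities hold, for $x$ in a common neighborhood of $x^*$. For large $N$, the number $\lambda_N=\max_j|\beta(x^N,a_j)|$ is positive, since otherwise $\beta(x^N,\cdot)\equiv0$. Pass to a subsequence along which $\beta(x^N,a_j)/\lambda_N\to\gamma_j$ for each $j$. Then $\max_j|\gamma_j|=1$. On each set of the cover, equation A.1 gives

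$$\beta(x^N,u)/\lambda_N\to\sum_j\gamma_jh_j(x^*,u).$$

So the pointwise limit $f$ exists and is analytic on a neighborhood of $U$. It is nonzero because $f(a_j)=\gamma_j$. ∎

A bounded response is definable in the o-minimal structure generated by the restricted analytic functions, as is a polynomial response. Definable sets have nowhere dense boundaries (van den Dries 1998). Moreover, $N$ fibers in $\mathbb R^n$ of a fixed closed definable set determine $O(N^n)$ cells (Basu 2010, theorem 2.1). Applying the latter fact to $\{(x,u)\in X\times U\mid\beta(x,u)\le0\}$, we obtain the following.

**Lemma A.2.** *For each $\varepsilon\in\{-1,1\}^k$, the set of samples on which some $\beta(x,\cdot)$ has the sign vector $\varepsilon$ has nowhere dense boundary. There is a constant $C_\beta$ such that the functions $\beta(x,\cdot)$ have at most $C_\beta N^n$ sign vectors on any $N$ inputs.*

The next statement is a special case of the $(p,q)$-theorem of Matoušek (2004), which builds on the method of Alon and Kleitman (1992).

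**Lemma A.3.** *Let $\mathcal F$ be a family of sets for which the maximum number of nonempty Boolean atoms determined by $N$ members is $o(N^r)$. Suppose that any $r$ members, not necessarily distinct, have a common point. Then there is an integer $T$ such that, for every finite subfamily, some set of at most $T$ points meets all of its members.*

The last two results concern the field $K$ and the set of orderings $Y$ from lemma 3.2.

**Lemma A.4.** *Nonzero functions $g_1,\ldots,g_r\in\mathcal A$ are simultaneously positive at some point of $U$ if and only if they are simultaneously positive in some $\omega\in Y$.*

*Proof.* If they are positive at a point, we may take that point to be interior. Order $\mathcal A$, and hence $K$, by the sign of the lexicographically first nonzero Taylor coefficient there. This ordering has the required properties.

For the converse we use the Artin–Lang theorem for a compact connected real-analytic manifold. It states that finitely many analytic functions which are positive in one ordering of the field of meromorphic functions are positive at a common point (Ruiz 1985; Andradas, Bröcker, and Ruiz 1996, chapter VIII). Map the $m$-torus onto $U$ by $\xi_j=\cos\theta_j$. Separating even and odd parts in each $\theta_j$ shows that the analytic functions on the torus form the ring $\mathcal A[\sin\theta_1,\ldots,\sin\theta_m]$. Its field of fractions is obtained from $K$ by adjoining square roots of the elements $1-\xi_j^2$. These are positive in $\omega$, so $\omega$ extends to that field, and the cited theorem applies. ∎

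Finally, we state the $\{-1,1\}$-valued case of the representation theorem of Becker and Bröcker (1978), as treated by Marshall (1980). Four distinct orderings with product $1$ form what is called a four-element fan.

**Lemma A.5.** *Let $K$ be a field, and let $Y\neq\emptyset$ be the set of its orderings in which finitely many given elements are positive. Let $\gamma:Y\to\{-1,1\}$ depend only on the signs of finitely many elements of $K^*$. Suppose that $\prod_{i=1}^4\gamma(\omega_i)=1$ whenever $\omega_1,\ldots,\omega_4\in Y$ and $\omega_1\omega_2\omega_3\omega_4=1$. Then there is $g\in K^*$ with $\gamma(\omega)=\omega(g)$ for all $\omega\in Y$.*
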